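# On the Linear Communication Complexity of Secret Key Generation from Noisy Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Kashyap defined linear versions of Wyner common information and of the communication complexity of secret key (SK) generation, and evaluated them for the complete graph pairwise independent network (PIN) model. We ask what these quantities are for noisy sources. We work over a prime field and assume that the support of the source is a subspace, as it is for every strictly positive distribution. We show that the linear Wyner common information is attained by a linear map applied to one sample at a time. This gives a single-letter lower bound on the linear communication complexity, valid even if the key is nonlinear. For Type $\mathcal S$ sources we find a necessary and sufficient condition for the bound to be tight, and we verify it for two-terminal and for doubly transitive sources. For connected Type $\mathcal S$ PIN models whose links are equally noisy binary symmetric pairs, the bound is tight exactly for complete graphs and stars. On all the other such graphs, nonlinear communication is strictly cheaper.

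## I. Introduction

In the source model of Csiszár and Narayan [1], terminals with correlated observations talk over a public channel in order to agree on an SK. The least communication rate at which SK capacity can be reached is called the communication complexity, $R_{\rm SK}$. For two terminals, Tyagi [2] expressed it through an interactive form of Wyner common information (see also [3]). Mukherjee and Kashyap [4] turned this into a lower bound for any number of terminals. To evaluate the bound, they restricted all functions to be linear. This led them to a linear Wyner common information $\mathrm{LCI}_W$ and a linear communication complexity $LR_{\rm SK}$, which they computed for the complete graph PIN model.

Later work determined $R_{\rm SK}$ for further PIN models [5] and then for all hypergraphical sources [6], where linear schemes are optimal. In a one-shot model, the linear complexity is known for hypergraphical sources [7] and for finite linear sources [8]. All these sources are noiseless. For a source that is uniform on a subspace, the entropy of a linear function is a rank, and the linear arguments of [4], [7], [8] rest on this.

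The definitions in [4] make sense for any distribution on vector spaces, and syndromes and linear hashes are the usual tools for noisy data [9]. What, then, are $\mathrm{LCI}_W$ and $LR_{\rm SK}$ for a noisy source? We have not found this question in the literature. Its difficulty is that a linear function of many noisy samples can give partial information about each sample, and ranks do not measure this. The same difficulty arises in the Ancheta–Massey problem on linear lossy compression of a Bernoulli source, recently settled by Wu [10].

Our results are for prime fields and for sources whose support is a subspace.

- $\mathrm{LCI}_W$ has a single-letter formula, and every optimal linear common information is equivalent, up to $o(n)$ bits, to a sample-by-sample map (Theorems 3 and 4).
- The resulting lower bound on $LR_{\rm SK}$ holds even for nonlinear keys. For a Type $\mathcal S$ source it is tight if and only if a finite system of linear inequalities is feasible (Theorem 8). This determines $LR_{\rm SK}$ for two terminals and for doubly transitive sources (Corollary 11), which include the example of [4].
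- The bound is tight for every noiseless Type $\mathcal S$ PIN model. With equally noisy binary symmetric links, it remains tight only on complete graphs and stars (Theorem 12). On trees we determine the excess exactly (Theorem 13).

The converse uses two known devices: revealing a random set of samples [11], and the symmetry of the extrinsic information supplied by a linear code [12]. The new step is Lemma 7, which shows that such symmetric information cannot cancel the dependence between terminals. The achievability scheme is a form of compressed SK agreement [13].

Section II fixes notation. Section III evaluates $\mathrm{LCI}_W$, Section IV treats $LR_{\rm SK}$, and Section V applies the results to noisy PIN models. Section VI lists what remains open.

## II. Preliminaries

Let $q$ be a prime and $\mathcal M=\{1,\dots,m\}$, with $m\ge2$. The source $X=(X_1,\dots,X_m)$ has pmf $p$ on $\bigoplus_i\mathcal X_i$, where each $\mathcal X_i$ is a finite-dimensional $\mathbb F_q$-space. Terminal $i$ observes the $i$th component $X_i^n$ of the i.i.d. samples $X^n=(X(1),\dots,X(n))$. We write $X_B=(X_i:i\in B)$, $X_{-i}=X_{\mathcal M\setminus\{i\}}$ and $X(S)=(X(t):t\in S)$. Logarithms are to base 2, and $h$ is the binary entropy function.

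**Definition 1.** The source has *linear support* if $V=\{x:p(x)>0\}$ is a subspace. For $C\subseteq\mathcal M$, $V_C$ is the set of vectors of $V$ that vanish outside $C$.

Except in Example 1, all sources have linear support.

In an $r$-interactive communication $\mathbf F$, each of the $r$ transmissions is a function of the sender's observations and the earlier transmissions. Its rate is $\frac1n\log|\mathcal F|$, where $\mathcal F$ is the support of $\mathbf F$. An SK is a function $\mathbf K$ of $X^n$ such that $I(\mathbf K;\mathbf F)\to0$ and each terminal can compute $\mathbf K$ from $(X_i^n,\mathbf F)$ with error probability tending to 0. By [1], the SK capacity is
$$\mathbf I=H(X)-\max_\lambda\sum_B\lambda_BH(X_B|X_{B^c}).$$
Here $B$ runs over the nonempty proper subsets of $\mathcal M$, and $\lambda$ over the fractional partitions: $\lambda_B\ge0$, and $\sum_{B\ni i}\lambda_B=1$ for all $i$. Fix an optimal $\lambda^*$.

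The source is of *Type $\mathcal S$* [5] if weight $1/(m-1)$ on each set of size $m-1$ is optimal. Equivalently, $\mathbf I$ equals $\mathbf I_{\mathcal S}=(\sum_iH(X_i)-H(X))/(m-1)$. For such sources we always take this $\lambda^*$.

As in [4], put
$$\mathbf I(X^n|\mathbf L)=H(X^n|\mathbf L)-\sum_B\lambda^*_BH(X_B^n|X_{B^c}^n,\mathbf L).$$
For any function $\mathbf L$ of $X^n$, the chain rule gives [4, Lemma 3]
$$n\mathbf I=\mathbf I(X^n|\mathbf L)+H(\mathbf L)-\sum_B\lambda_B^*H(\mathbf L|X^n_{B^c}).\tag{1}$$

**Definition 2.** $R_{\rm SK}$ is the infimum of all $R$ such that, for every $\epsilon>0$, there are communications with a bounded number of transmissions, and SKs obtained from them, with rate at most $R+\epsilon$ and $\frac1nH(\mathbf K)\ge\mathbf I-\epsilon$ for all large $n$. Requiring every transmission to be a linear function of $X^n$ defines $LR'_{\rm SK}$. Requiring $\mathbf K$ to be linear as well defines $LR_{\rm SK}$.

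Thus $R_{\rm SK}\le LR'_{\rm SK}\le LR_{\rm SK}$. The matrices are fixed in advance, and the decoders are unrestricted. Decoding a neighbour's string and then hashing it is a nonlinear operation.

A linear transmission is a linear function of the sender's observations plus one of the earlier transmissions, and the second term can be dropped [8]. After also dropping linearly redundant symbols, we may assume that
$$\mathbf F=(F_1,\dots,F_m),\qquad F_i\text{ is linear in }X_i^n,\qquad \sum_iH(F_i)\le\log|\mathcal F|.\tag{2}$$

**Definition 3** ([4])**.** $\mathrm{LCI}_W$ is the infimum of $\limsup\frac1nH(\mathbf L)$ over sequences of linear functions $\mathbf L$ of $X^n$ with $\mathbf I(X^n|\mathbf L)=o(n)$. For $\mathrm{LCI}^r$, $\mathbf L$ must consist of a linear $r$-interactive communication and a linear function that every terminal can then recover.

Let $\mathcal P^*$ be the partition of $\mathcal M$ that groups together terminals lying in exactly the same sets $B$ with $\lambda_B^*>0$. For a Type $\mathcal S$ source it is the partition $\mathcal S$ into singletons. The following lemma is a quantitative form of the equality case of fractional subadditivity (cf. [14]).

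**Lemma 1.** $\mathbf I(X^n|\mathbf L)=o(n)$ if and only if $I(X_C^n;X_{C^c}^n|\mathbf L)=o(n)$ for every $C\in\mathcal P^*$.

*Proof.* Let $\kappa(B)=I(X_B^n;X_{B^c}^n|\mathbf L)$. Fix $B$, order the terminals so that $B$ comes first, and put $e_i=H(X_i^n|X^n_{<i},\mathbf L)$. Then
$$H(X^n|\mathbf L)=\sum_{B'}\lambda^*_{B'}\sum_{i\in B'}e_i.$$
The inner sum lies between $H(X^n_{B'}|X^n_{B'^c},\mathbf L)$ and $H(X^n_{B'}|\mathbf L)$, and it equals the latter for $B'=B$. Hence
$$0\le\lambda_B^*\kappa(B)\le\mathbf I(X^n|\mathbf L)\le\sum_{B'}\lambda^*_{B'}\kappa(B').$$
Since $\kappa$ is nonnegative, symmetric and submodular, the sets with $\kappa=o(n)$ form a Boolean algebra. The cells of $\mathcal P^*$ and the sets with $\lambda_B^*>0$ generate the same algebra. ∎

**Definition 4.** Let $\mathcal P$ be a partition of $\mathcal M$ with at least two cells. A subspace $U\subseteq V$ *separates* $\mathcal P$ if the $X_C$, $C\in\mathcal P$, are conditionally independent given $X\bmod U$. Put
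$$w(\mathcal P)=\min\{H(X\bmod U):U\text{ separates }\mathcal P\},$$
and let $\mathcal U(\mathcal P)$ be the set of minimizers.

For $a,b,x\in V$, define
$$\delta_{a,b}(x)=\log\frac{p(x+a+b)\,p(x)}{p(x+a)\,p(x+b)}.$$

**Lemma 2.** $U$ separates $\mathcal P$ if and only if $U=\bigoplus_CU_C$ with $U_C\subseteq V_C$, and $\delta_{a,b}\equiv0$ whenever $a\in U_C$, $b\in U_{C'}$ and $C\ne C'$.

*Proof.* The pmf $p$ is positive on every coset $x+U\subseteq V$. If its restriction is a product pmf, then the coset is a product set, and both conditions follow. Conversely, the conditions say that the increment of $\log p$ along $U_C$ is unchanged by shifts in the other $U_{C'}$. So $\log p(x+\sum_Ca_C)-\log p(x)$ is the sum of the separate increments. ∎

## III. Evaluation of $\mathrm{LCI}_W$

**Theorem 3.** For every source with linear support, $\mathrm{LCI}_W=w(\mathcal P^*)$. If the source is also of Type $\mathcal S$, then $\mathrm{LCI}^r=w(\mathcal S)$ for all $r\ge m$.

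We prove a stronger converse, in which a nonlinear part is allowed and the optimal functions are identified.

**Theorem 4.** Let the source have linear support, let $\mathcal P$ have at least two cells, and write $w=w(\mathcal P)$. For infinitely many $n$, let $\mathbf L=(\mathbf A,\mathbf J)$, where $\mathbf A$ is a linear function and $\mathbf J$ an arbitrary function of $X^n$. Suppose that for all $C\in\mathcal P$,
$$H(\mathbf J|\mathbf A,X^n_{C^c})+I(X_C^n;X^n_{C^c}|\mathbf L)=o(n).\tag{3}$$

(a) Then $H(\mathbf L)\ge nw-o(n)$.

(b) If $H(\mathbf L)\le nw+o(n)$, then for each $n$ there are nonrandom $U_1,\dots,U_n\in\mathcal U(\mathcal P)$ such that $Z^n=(X(t)\bmod U_t)_{t\le n}$ satisfies $H(Z^n|\mathbf L)+H(\mathbf L|Z^n)=o(n)$.

The proof needs three lemmas. For $0\le s<n$, choose uniformly, and independently of the source, an index $T\in[n]$ and an $s$-subset $S\subseteq[n]\setminus\{T\}$. Put $Y=X(T)$. All information quantities and conditional pmfs involving $Y$ are also conditioned on $(T,S)$. Define
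$$\iota(s)=I(Y;\mathbf L|X(S)),$$
$$\eta(s)=\sum_{C\in\mathcal P}\Big[I(Y_C;X^n_{C^c}|\mathbf L,X(S))+I(Y_C;\mathbf J|\mathbf A,X(S),X^n_{C^c})\Big].$$

**Lemma 5.** The function $\iota$ is nondecreasing, $\sum_s\iota(s)=H(\mathbf L)$, and $\sum_s\eta(s)=o(n)$.

*Proof.* The samples are independent, so $\iota(s)=I(Y;\mathbf L,X(S))$, which is nondecreasing. The sums are computed by the chain rule along a random ordering of the samples. This gives $\sum_s\iota(s)=I(X^n;\mathbf L)=H(\mathbf L)$.

The first term of $\eta$ is at most
$$H(Y_C|\mathbf L,X_C(S))-H(Y_C|\mathbf L,X_C(S),X^n_{C^c}),$$
which sums to $I(X_C^n;X^n_{C^c}|\mathbf L)$. The second term sums to $I(X_C^n;\mathbf J|\mathbf A,X^n_{C^c})$. Both are $o(n)$ by (3). ∎

For $y\in V$ and a pmf $\nu_C$ on $V_C$, let $\Psi_C(y,\nu_C)$ be the pmf that gives the point $(y+a)_C$, $a\in V_C$, a mass proportional to $p(y+a)\nu_C(a)$. It is continuous in $\nu_C$, because $p$ is positive on $V$.

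**Lemma 6.** There are random pmfs $\nu_C$ on $V_C$, depending only on $(T,S)$ and the samples outside $S\cup\{T\}$, such that the conditional pmf of $Y_C$ given $(\mathbf A,X(S),X^n_{C^c})$ is $\Psi_C(Y,\nu_C)$.

*Proof.* Let $\mathcal K$ consist of the vectors $v\in V_C^n$ that lie in the kernel of $\mathbf A$ and vanish on the samples in $S$. This subspace does not depend on $X^n$. The sequences consistent with $(\mathbf A,X(S),X^n_{C^c})$ are exactly those in $X^n+\mathcal K$. So we may take
$$\nu_C(a)\ \propto\sum_{v\in\mathcal K:\ v(T)=a}\ \ \prod_{t\notin S\cup\{T\}}p\big(X(t)+v(t)\big).\qquad∎$$

The third lemma no longer involves $n$.

**Lemma 7.** Let $Y\in V$, a pmf $\mu$ on $V$, and pmfs $\nu=(\nu_C)_{C\in\mathcal P}$ on the spaces $V_C$ be jointly random. Suppose that, almost surely,

1. $Y$ has pmf $p$ and is independent of $\nu$;
2. $\Pr(Y=x|\mu)=\mu(x)$ for all $x$;
3. $\mu$ is the product of its marginals $\mu_C$, $C\in\mathcal P$;
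4. $\mu_C=\Psi_C(Y,\nu_C)$ for all $C$.

Let $U_C$ be the span of the support of $\nu_C$, and let $U=\bigoplus_CU_C$. Then $I(Y;\mu)\ge w$. If equality holds, then almost surely $U\in\mathcal U(\mathcal P)$, $\mu=p(\cdot\,|\,Y+U)$, and each $\nu_C$ is uniform on $U_C$.

*Proof.* Put $g=\mu/p$. By condition 2, $g(Y)>0$ almost surely, and hence $\nu_C(0)>0$ by condition 4. For $a\in V_C$, put $\rho(a)=\nu_C(a)/\nu_C(0)$. Conditions 3 and 4 give
$$\rho(a)=g(Y+a)/g(Y).\tag{4}$$
Condition 2 gives, for every $x\in V$ and measurable $\varphi\ge0$,
$$\mathbb E[\varphi(\mu)\,|\,Y=x]=\mathbb E[g(x)\varphi(\mu)].\tag{5}$$

Fix $a\in V_C$ and $b\in V_{C'}$, with $C\ne C'$, such that $\Pr(\rho(a)>0,\rho(b)>0)>0$. We claim that $\delta_{a,b}\equiv0$. For Borel sets $E\subseteq\mathbb R$, with $\log0\notin E$, define the measures
$$\alpha(E)=\mathbb E\big[\rho(b)\,1\{\log\rho(a)\in E\}\big],\qquad\beta(E)=\Pr\big(\rho(-b)>0,\ \log\rho(a)\in E\big).$$
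By condition 1, they are unchanged if we condition on any value of $Y$. Take any $x\in V$. Evaluate $\alpha$ given $Y=x$, and $\beta$ given $Y=x+b$. With $G=\{g(x)>0,\ g(x+b)>0\}$, equations (4) and (5) yield
$$\alpha(E)=\mathbb E\Big[g(x+b)\,1_G\,1\Big\{\log\frac{g(x+a)}{g(x)}\in E\Big\}\Big],$$
$$\beta(E)=\mathbb E\Big[g(x+b)\,1_G\,1\Big\{\log\frac{g(x+a+b)}{g(x+b)}\in E\Big\}\Big].$$

By condition 3, $\mu(x+a+b)\mu(x)=\mu(x+a)\mu(x+b)$. So on $G$ the second logarithm equals the first minus $\delta_{a,b}(x)$. Therefore
$$\beta(E)=\alpha\big(E+\delta_{a,b}(x)\big)\qquad\text{for every }x\in V.$$
The measure $\alpha$ is nonzero, and it is finite because $\beta$ is. A nonzero finite measure on $\mathbb R$ is not invariant under any nonzero translation. Hence $\delta_{a,b}$ is constant. Its sum over $V$ is zero, and the claim follows.

For fixed $b$, the vectors $a$ with $\delta_{a,b}\equiv0$ are the periods of $x\mapsto\log p(x+b)-\log p(x)$. They form a subgroup, which is a subspace because $q$ is prime. The same holds with $a$ and $b$ exchanged. So the claim extends from supports to spans, and by Lemma 2, $U$ separates $\mathcal P$ almost surely.

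The support of $\mu$ is $Y+\sum_C\operatorname{supp}\nu_C$. Its affine hull is the coset $Y+U$, which is therefore a function of $\mu$. This coset determines $U$, and $U$ is independent of $Y$. Thus
$$I(Y;\mu)\ge I(Y;Y+U)=\sum_u\Pr(U=u)\,H(X\bmod u)\ge w.$$
Equality forces $U\in\mathcal U(\mathcal P)$ and $I(Y;\mu|Y+U)=0$. By condition 2, the latter means that $\mu=p(\cdot\,|\,Y+U)$. Then (4) gives $\rho=1$ on each $U_C$. ∎

*Proof of Theorem 4.* By Lemma 5, there are $\epsilon_n\to0$ such that all but at most $\epsilon_nn$ values of $s$ satisfy $\eta(s)\le\epsilon_n$. Call such values *good*.

*Part I: the lower bound.* Take any sequence of good values $s$. Let $\mu$ be the conditional pmf of $Y$ given $(\mathbf L,X(S))$, and let $\nu$ be as in Lemma 6. The triple $(Y,\mu,\nu)$ satisfies conditions 1 and 2 of Lemma 7.

Since $I(Y_C;Y_{C^c}|\mathbf L,X(S))\le\eta(s)$, Pinsker's inequality gives
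$$\mathbb E\|\mu-\mu_C\otimes\mu_{C^c}\|_1\to0\qquad\text{for every }C.$$
By the same inequality and the definition of $\eta$, both $\mu_C$ and $\Psi_C(Y,\nu_C)$ approach, in expected $\ell_1$ distance, the conditional pmf of $Y_C$ given $(\mathbf L,X(S),X^n_{C^c})$.

The triples take values in a fixed compact metric space, and the functions involved are continuous. So every subsequential limit in distribution satisfies conditions 1–4. Along such a subsequence, $\iota(s)=H(X)-\mathbb EH(\mu)$ tends to the value of $I(Y;\mu)$ for the limit. Lemma 7 therefore gives
$$\iota(s)\ge w-o(1).\tag{6}$$
The smallest good value $s_0$ is $o(n)$. By Lemma 5, $H(\mathbf L)\ge(n-s_0)\iota(s_0)\ge nw-o(n)$.

*Part II: the equality case.* Choose a good $s_1\in[0.6n,0.7n]$. We have
$$(s_1-s_0)\iota(s_0)+(n-s_1)\iota(s_1)\le H(\mathbf L)\le nw+o(n).$$
With (6), this shows that $\iota(s_0)$ and $\iota(s_1)$ both tend to $w$.

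Choose $\Sigma=(T,S_0,S_1,S_2)$ uniformly, and independently of the source, subject to
$$|S_0|=s_0,\qquad|S_1|=|S_2|=s_1,\qquad S_0\subseteq S_1\cap S_2,\qquad S_1\cup S_2=[n]\setminus\{T\}.$$
Let $\mu^k,\nu^k$ be the objects of Part I for the pair $(T,S_k)$. For $k=1,2$,
$$I(Y;X(S_k)\,|\,\mathbf L,X(S_0),\Sigma)=\iota(s_1)-\iota(s_0)\to0.$$
So in every joint subsequential limit, $\mu^0=\mu^1=\mu^2$. The equality case of Lemma 7 applies to all three triples, with the same subspace $U$.

We now round. Let $\hat U^k$ be the member of $\mathcal U(\mathcal P)$ whose tuple of uniform pmfs is nearest to $\nu^k$. Among the cosets in $V$ of members of $\mathcal U(\mathcal P)$, let $\hat Z$ be the one for which $p(\cdot|\hat Z)$ is nearest to $\mu^0$. There are finitely many candidates, so
$$\Pr\big(\hat U^0=\hat U^1=\hat U^2,\ \hat Z=Y+\hat U^0\big)\to1.$$

Given $\Sigma$, the variables $\nu^1$ and $\nu^2$ depend on disjoint sets of samples, so they are independent. By Fano's inequality,
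$$H(\hat U^1|\Sigma)=H(\hat U^1|\Sigma,\hat U^2)\to0.$$
Since $\hat U^0$ is a function of $(T,S_0,X^n)$, it follows that $H(\hat U^0|T,S_0)=H(\hat U^0|\Sigma)\to0$. Let $u(T,S_0)$ be the most likely value of $\hat U^0$ given $(T,S_0)$. Then $\Pr(\hat Z=Y+u(T,S_0))\to1$.

For each $n$, fix a value of $S_0$ for which this probability is at least its average. Put $U_t=u(t,S_0)$ for $t\notin S_0$, and choose the other $U_t\in\mathcal U(\mathcal P)$ arbitrarily. As $\hat Z$ is a function of $(T,\mathbf L,X(S_0))$, Fano's inequality gives
$$H(Z^n|\mathbf L)\le s_0\log|V|+\sum_{t\notin S_0}H(Z(t)|\mathbf L,X(S_0))=o(n).$$
Finally, $H(Z^n)=nw$, so $H(\mathbf L|Z^n)=H(\mathbf L)-nw+H(Z^n|\mathbf L)=o(n)$. ∎

*Proof of Theorem 3.* Lemma 1 and Theorem 4(a), with $\mathbf J$ constant, give $\mathrm{LCI}_W\ge w(\mathcal P^*)$. Reducing every sample modulo a fixed $U\in\mathcal U(\mathcal P^*)$ attains this rate. If $\mathcal P^*=\mathcal S$, then by Lemma 2 the reduction amounts to each terminal reducing its own observation. Announcing the results takes $m$ transmissions, so $\mathrm{LCI}^r\le w(\mathcal S)$. Also $\mathrm{LCI}^r\ge\mathrm{LCI}_W$ by definition. ∎

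The formula is especially explicit when $p$ is positive on all of $\bigoplus_i\mathbb F_q^{d_i}$. Write $\log p(x)=\sum_{u\in\Omega}c_u\omega^{u\cdot x}$, with $\omega=e^{2\pi\sqrt{-1}/q}$ and every $c_u\neq0$. The Fourier coefficients of $\delta_{a,b}$ are $c_u(\omega^{u\cdot a}-1)(\omega^{u\cdot b}-1)$. So Lemma 2 gives
$$w(\mathcal S)=\min_{\sigma:\Omega\to\mathcal M}H\big(u_i\cdot X_i:\ u\in\Omega,\ i\ne\sigma(u)\big).$$
In words, all but one of the local parts of each interaction term must be disclosed. If every $d_i=1$, this is the least entropy $H(X_Q)$ of a vertex cover $Q$ of the graph that joins terminals occurring in a common term.

The assumption on the support cannot be removed from Theorem 3.

**Example 1.** Let $X_1$ be uniform on $\{0,1,2,7\}\subset\mathbb F_{23}$, and let $G=1\{X_1=7\}$. Given $G$, let $X_2$ be an independent copy of $X_1$.

A linear function $L$ of one sample that makes $X_1$ and $X_2$ conditionally independent must determine $G$. It therefore has a nonzero coordinate $aX_1+bX_2$, and
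$$H(L)\ge H(G)+H(aX_1+bX_2|G)\ge H(G)+H(X_1|G)=2.$$
Now consider $X_1(2)-2X_1(1)$. Among the 16 input pairs it confuses only $(0,0)$ with $(1,2)$, and $(1,0)$ with $(2,2)$. It thus determines $G(1)$ and $G(2)$, makes the terminals conditionally independent, and has entropy $15/4$. Hence $\mathrm{LCI}_W\le15/8<2$.

## IV. The Linear Communication Complexity of Type $\mathcal S$ Sources

Call a subspace $U\subseteq V$ *local* if $U=\bigoplus_iU_i$ with $U_i\subseteq V_{\{i\}}$. Put $Z_i^U=X_i\bmod U_i$, so that $Z^U=(Z_1^U,\dots,Z_m^U)$ is equivalent to $X\bmod U$. For a pmf $\theta$ on local subspaces, consider the Slepian–Wolf conditions
$$\sum_{i\in B}R_i\ \ge\ \sum_U\theta_U\,H(Z^U_B\,|\,Z^U_{B^c},X_j)\qquad\text{for all }j\in\mathcal M,\ B\subseteq\mathcal M\setminus\{j\}.\tag{7}$$

**Theorem 8.** Every source with linear support satisfies
$$LR_{\rm SK}\ge LR'_{\rm SK}\ge w(\mathcal P^*)-\mathbf I.$$
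If the source is also of Type $\mathcal S$, the following are equivalent.

(i) $LR_{\rm SK}=w(\mathcal S)-\mathbf I$.

(ii) $LR'_{\rm SK}=w(\mathcal S)-\mathbf I$.

(iii) There are a pmf $\theta$ on $\mathcal U(\mathcal S)$ and rates $R_i$ that satisfy (7) and $\sum_iR_i\le w(\mathcal S)-\mathbf I$.

We use two further lemmas, of which the first is standard.

**Lemma 9.** If $\theta$ and $(R_i)$ satisfy (7), then linear communication of rate arbitrarily close to $\sum_iR_i$ yields a linear SK of rate arbitrarily close to $\sum_U\theta_UH(Z^U)-\sum_iR_i$, when this number is positive.

*Proof.* Use $U$ on a fraction $\theta_U$ of the samples to form $Z^n$, and fix a small $\epsilon>0$. Terminal $i$ announces a uniformly random linear function of $Z_i^n$ of rate $R_i+\epsilon$. By (7) and the linear Slepian–Wolf theorem [15], every terminal recovers $Z^n$ with vanishing error probability.

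Let $\mathbf K$ be an independent random linear function of $Z^n$ of rate $\sum_U\theta_UH(Z^U)-\sum_iR_i-(m+2)\epsilon$. By Hoeffding's inequality and the leftover hash lemma [16], $\mathbf K$ is exponentially close in total variation to being uniform and independent of $\mathbf F$, on average over the maps. Hence some fixed choice of maps gives an SK. ∎

**Lemma 10.** There is $\gamma>0$, depending only on $p$, with the following property. Let $U_1,\dots,U_n$ be subspaces of $V$, let $W=U_1\times\dots\times U_n$, and let $Z(t)=X(t)\bmod U_t$. Then every linear function $\mathbf F$ of $X^n$ satisfies $H(\mathbf F|Z^n)\ge\gamma\dim\mathbf F(W)$.

*Proof.* Let $W_t$ consist of the vectors of $W$ that vanish before position $t$. Let $U_t'$ consist of those $u\in U_t$ whose image under $\mathbf F$, when $u$ is placed in position $t$, lies in $\mathbf F(W_{t+1})$. Then $\sum_t\dim(U_t/U'_t)=\dim\mathbf F(W)$.

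Given $Z^n$ and $X(1),\dots,X(t-1)$, the value of $\mathbf F$ determines $X(t)\bmod U'_t$. By the chain rule,
$$H(\mathbf F|Z^n)\ge\sum_tH(X\bmod U'_t\,|\,X\bmod U_t).$$
As $p$ is positive on $V$, each term with $U'_t\ne U_t$ is positive. There are only finitely many pairs of subspaces of $V$, so each term is at least $\gamma\dim(U_t/U_t')$ for a fixed $\gamma>0$. ∎

*Proof of Theorem 8.*

*Part I: the lower bound.* A diagonal argument gives, for infinitely many $n$, a communication of the form (2) with rate at most $LR'_{\rm SK}+o(1)$, and an SK with $H(\mathbf K|\mathbf F)\ge n\mathbf I-o(n)$. We follow [4] and put $\mathbf L=(\mathbf F,\mathbf K)$ in (1). By Fano's inequality,
$$n\mathbf I=\mathbf I(X^n|\mathbf L)+\Big[H(\mathbf F)-\sum_B\lambda_B^*H(\mathbf F|X^n_{B^c})\Big]+H(\mathbf K|\mathbf F)-o(n).\tag{8}$$
The bracket is nonnegative for every interactive communication [17, Lemma B.1]. So the first two terms on the right are both $o(n)$, and
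$$H(\mathbf L)=H(\mathbf F)+n\mathbf I+o(n).\tag{9}$$
By Lemma 1, condition (3) holds for $\mathcal P^*$, with $\mathbf A=\mathbf F$ and $\mathbf J=\mathbf K$. Theorem 4(a) and (9) give the bound.

*Part II: the equivalence.* By Part I, (i) implies (ii). By Lemma 9 and Part I, (iii) implies (i). (If $\mathbf I=0$, the $X_i$ are independent, $w(\mathcal S)=0$, and all three statements are trivial.)

Assume (ii). Then (9) gives $H(\mathbf L)\le nw(\mathcal S)+o(n)$, so Theorem 4(b) supplies local subspaces $U_1,\dots,U_n$ and the sequence $Z^n$. Since $H(\mathbf F|Z^n)=o(n)$, Lemma 10 gives $\dim\mathbf F(W)=o(n)$.

Once $Z_i^n$ is given, $X_i^n$ is determined up to the $i$th component of a vector of $W$. So $F_i$ can take at most $|\mathbf F(W)|$ values, and $H(F_i|Z_i^n)=o(n)$. Also, for every $j$,
$$H(Z^n|\mathbf F,X_j^n)\le H(\mathbf K|\mathbf F,X_j^n)+H(Z^n|\mathbf L)=o(n).$$
Hence, for $j\notin B$,
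$$H(Z_B^n|Z^n_{B^c},X_j^n)\le H(\mathbf F|Z^n_{B^c})+o(n)\le\sum_{i\in B}H(F_i)+o(n).$$
Divide by $n$. Pass to a subsequence along which the empirical distribution of $U_1,\dots,U_n$ and the numbers $H(F_i)/n$ converge. By (2), the limits satisfy (iii). ∎

A *symmetry* of the source is a permutation $\sigma$ of $\mathcal M$, together with linear isomorphisms $\mathcal X_i\to\mathcal X_{\sigma(i)}$ that jointly preserve $p$. The source is *doubly transitive* if these permutations act transitively on ordered pairs of distinct terminals. Exchangeable sources are examples.

**Corollary 11.** Suppose that the source has linear support, and that $m=2$ or the source is doubly transitive. Then it is of Type $\mathcal S$, and
$$LR_{\rm SK}=LR'_{\rm SK}=w(\mathcal S)-\mathbf I.$$

*Proof.* For $U\in\mathcal U(\mathcal S)$ we have $\sum_jH(X_j|Z^U)=H(X|Z^U)$, which rearranges to
$$\frac1{m-1}\sum_jH(Z^U|X_j)=w(\mathcal S)-\mathbf I_{\mathcal S}.\tag{10}$$
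If $m=2$, the source is of Type $\mathcal S$. Any such $U$, with $R_1=H(Z^U|X_2)$ and $R_2=H(Z^U|X_1)$, satisfies (iii).

In the doubly transitive case, let $\theta$ be uniform on $\mathcal U(\mathcal S)$, and call the right side of (7) $f_j(B)$. These numbers are invariant under the symmetries. In particular, $f=f_j(\mathcal M\setminus\{j\})$ does not depend on $j$.

The images of a nonempty $B$ under the stabilizer of $j$ cover $\mathcal M\setminus\{j\}$ evenly. They thus form a fractional partition of total weight $(m-1)/|B|$. The chain-rule argument of Lemma 1 gives $f_j(B)\le|B|f/(m-1)$. So $R_i=f/(m-1)$ satisfies (7), and by (10) these rates sum to $w(\mathcal S)-\mathbf I_{\mathcal S}$.

Lemma 9 now gives $\mathbf I\ge\mathbf I_{\mathcal S}$. The reverse inequality always holds, so the source is of Type $\mathcal S$ and (iii) holds. ∎

In a noiseless PIN model, every $V_{\{i\}}$ is zero, so $w(\mathcal S)=H(X)$. For the complete graph, Corollary 11 thus recovers the value $m(m-2)/2$ of [4]. For every noiseless PIN model of Type $\mathcal S$, the bound $H(X)-\mathbf I$ is met by the linear omniscience protocol of [18].

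## V. The PIN Model with Noisy Links

Let $\mathcal G=(\mathcal M,\mathcal E)$ be a connected simple graph. Independently for each edge $ij$, terminals $i$ and $j$ observe uniform bits that differ with probability $\varepsilon_{ij}\in(0,\frac12)$. Put $c_{ij}=1-h(\varepsilon_{ij})$ on edges, and $c_{ij}=0$ on non-edges.

By [19], $\mathbf I$ is the spanning tree packing rate for the weights $c_{ij}$. This is the minimum, over partitions $\mathcal P$ with at least two cells, of the weight crossing $\mathcal P$ divided by $|\mathcal P|-1$. So the source is of Type $\mathcal S$ exactly when $(m-1)\mathbf I=\sum_{i<j}c_{ij}$. When all links are equally noisy, this holds for trees, cycles and complete graphs, among others.

**Theorem 12.** For a noisy PIN model of Type $\mathcal S$, we have $\mathrm{LCI}_W=|\mathcal E|$ and
$$R_{\rm SK}\le|\mathcal E|-\mathbf I\le LR'_{\rm SK}\le LR_{\rm SK}.$$
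If there are $z_1,\dots,z_m\ge0$ with $c_{ij}=z_i+z_j$ for all $i\ne j$, then $LR_{\rm SK}=|\mathcal E|-\mathbf I$. Otherwise $LR'_{\rm SK}>|\mathcal E|-\mathbf I$. When all links are equally noisy, such $z_i$ exist exactly when $\mathcal G$ is complete or a star.

*Proof.* For $a\in\mathcal X_i$ and $b\in\mathcal X_j$ with $i\neq j$, the function $\delta_{a,b}$ is nonzero exactly when $ij$ is an edge and both vectors flip their bit on it. By Lemma 2, a separating subspace leaves at least one end of every edge fixed. So the members of $\mathcal U(\mathcal S)$ are obtained by retaining exactly one end of each edge in $Z^U$. This gives $w(\mathcal S)=|\mathcal E|$, and Theorems 3 and 8 give the value of $\mathrm{LCI}_W$ and the lower bound.

For the bound on $R_{\rm SK}$, use the protocol of [19]. It generates a key of rate $c_{ij}$ on each edge, with communication $1-c_{ij}$. It then spends $m-2$ public bits on each packed spanning tree. The total rate is
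$$|\mathcal E|-(m-1)\mathbf I+(m-2)\mathbf I=|\mathcal E|-\mathbf I.$$

We now test (iii). Let $x_{ij}$ be the $\theta$-probability that $i$'s end of the edge $ij$ is retained, with $x_{ij}=0$ on non-edges. Put $d_i=\sum_jx_{ij}$, so that $\sum_id_i=|\mathcal E|$. The right side of (7) equals $\sum_{i\in B}(d_i-c_{ij}x_{ij})$. The least sum rate for this $\theta$ is therefore $|\mathcal E|-\sum_iz_i$, where $z_i=\min_{j\ne i}c_{ij}x_{ij}$. But
$$(m-1)\sum_iz_i\le\sum_{i\ne j}c_{ij}x_{ij}=\sum_{i<j}c_{ij}=(m-1)\mathbf I.$$
So (iii) forces $c_{ij}x_{ij}=z_i$ for all $i\ne j$, and hence $c_{ij}=z_i+z_j$. Conversely, given such $z_i$, choose the ends independently with $x_{ij}=z_i/c_{ij}$ on edges. Then (iii) holds.

Finally, let every edge have weight $c$. A complete graph admits $z_i=c/2$, and a star admits $z_i=c$ at its centre and 0 elsewhere. If $\mathcal G$ has a non-edge and suitable $z_i$ exist, then some $z_k$ is 0. Every $z_i$ is then 0 or $c$, and at most one equals $c$. Thus $\mathcal G$ is a star. ∎

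On trees, we can compute the excess.

**Theorem 13.** Let $\mathcal G$ be a tree with $m\ge3$ vertices and $\ell$ leaves. Let all links have the same crossover probability $\varepsilon\in(0,\frac12)$, and put $c=1-h(\varepsilon)$. Then
$$LR_{\rm SK}=LR'_{\rm SK}=m-1-c+(m-1-\ell)\,h(\varepsilon).$$

*Proof.* Here $\mathbf I=c$.

*Part I: achievability.* Let $Z_i=X_i$ and $R_i=\deg(i)-c$ at internal vertices. At leaves, let $Z_i$ be constant and $R_i=0$. It suffices to check (7) for sets $B$ of internal vertices. Its right side is $\sum_{i\in B}\deg(i)$ minus $c$ times the number of edges that meet $B$ and have both ends among the internal vertices and $j$. If the tree is rooted at $j$, the parent edges of the vertices of $B$ are $|B|$ such edges. So (7) holds.

We have $H(Z)=m-1+(m-1-\ell)h(\varepsilon)$ and $\sum_iR_i=H(Z)-c$. Lemma 9 gives the upper bound.

*Part II: converse.* Take $\mathbf F$, $\mathbf K$ and $\mathbf L$ as in Part I of the proof of Theorem 8. The bracket in (8) is $o(n)$, and $m-1$ times it equals
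$$\Big[\sum_jH(F_j)-H(\mathbf F)\Big]+\sum_jI(F_{-j};X_j^n|F_j).$$
The first term here is at least $I(F_{-j};F_j)$ for each $j$. Hence $I(F_{-j};X_j^n)=o(n)$ for every $j$.

Let $i$ be internal and let $ik$ be an edge. Let $B$ be the set of vertices on $k$'s side of this edge. The set $D=\mathcal M\setminus(B\cup\{i\})$ is nonempty. Since $X_D - X_i - X_B$ is a Markov chain,
$$I(X_i^n;X_B^n|F_i,X_D^n)\le I(X_i^n;F_B)+H(\mathbf K|\mathbf F,X_D^n)+I(X_i^n;X_{-i}^n|\mathbf L)=o(n).$$

Let $\xi$ be the string of $i$'s bits on the edge $ik$, and put $\tau=\frac1nH(\xi|F_i,X_D^n)$. Terminal $k$ sees $\xi$ through binary symmetric noise that is independent of $(X_i^n,X_D^n)$. By Mrs. Gerber's lemma [20], the left side above is at least
$$n\big[h\big(\varepsilon+(1-2\varepsilon)h^{-1}(\tau)\big)-h(\varepsilon)\big].$$
So $\tau\to0$. Summing over the edges at $i$ gives $H(X_i^n|F_i,X^n_{-i})=o(n)$, and hence $H(X_i^n|\mathbf L)=o(n)$.

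At a leaf, $H(X_i^n|\mathbf L)\le H(X_i^n|X_{-i}^n)+o(n)=nh(\varepsilon)+o(n)$. Therefore
$$H(\mathbf L)\ge H(X^n)-\sum_iH(X_i^n|\mathbf L)\ge n(m-1)(1+h(\varepsilon))-n\ell h(\varepsilon)-o(n).$$
Equation (9) completes the proof. ∎

The smallest example is the path on four terminals. There $R_{\rm SK}\le3-c$, while $LR_{\rm SK}=3-c+h(\varepsilon)$.

## VI. Concluding Remarks

Our evaluation of $\mathrm{LCI}_W$ covers all sources with linear support over a prime field, but that of $LR_{\rm SK}$ does not. When condition (iii) of Theorem 8 fails, we know that the lower bound is strict, yet we have found the exact value only for the trees of Theorem 13. The equally noisy cycle on four terminals is a natural next case. For sources that are not of Type $\mathcal S$, we have only the lower bound.

Example 1 shows that a formula for other supports must involve more than linear maps of one sample. Over a field of non-prime order, our results apply to maps that are linear over the prime subfield.

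Finally, one may let each matrix depend on the earlier transmissions, as Tsurumaru [21] does in the setting of quantum key distribution. The subspace in Lemma 6 then depends on the observations, and our argument does not apply. We do not know whether the lower bound of Theorem 8 has a single-letter counterpart for such protocols.
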